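# Gordan's alternative and linear vector duality for ordering cones with empty interior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\neq V$ be a closed convex cone with nonempty quasi interior in a Banach space $V$. The duality theory of Grad and Pop for quasi-efficient solutions rests on the formula $U+\operatorname{qi}K=\operatorname{qi}(U+K)$, which is false in general. We ask for which cones it holds when $U$ is a finite-dimensional polyhedron. A single index of $K$ governs this formula, the linear scalarization of quasi-minimal elements of polyhedra, and strong duality for linear vector problems. If $K-K=V$ and $K$ has empty interior, the formula already fails for a segment. In contrast, every infinite-dimensional separable Banach space contains a pointed cone with empty interior for which it holds for all finite-dimensional polyhedra, and others for which it first fails in any prescribed positive dimension. If pointedness is not required, such cones exist in a Banach space if and only if the space has an infinite-dimensional separable quotient.

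**Key Words.** quasi interior, quasi-minimal element, Gordan's alternative, vector duality, separable quotient

**AMS subject classification.** 46B40, 52A07, 90C29, 90C46

## 1 Introduction and Preliminaries

Many ordering cones in infinite-dimensional spaces have empty interior, and the quasi interior is a common substitute for it. Grad and Pop [10] used it to develop scalarization and duality for quasi-minimal elements of a convex set $U$ under the hypothesis

$$U+\operatorname{qi}K=\operatorname{qi}(U+K). \tag{1}$$

They conjectured that (1) always holds. Zălinescu [19] disproved this with a segment and the nonclosed cone $\ell^1_+\subseteq\ell^2$, answering at the same time a question of Borwein and Goebel [4].

In this paper we fix a closed cone and ask whether the theory of [10] can still hold for *all linear problems with finitely many variables and constraints*, although the cone has empty interior. We show that it can, that it never does for a generating cone, and that the number of variables at which it breaks down can be any integer greater than one. We also determine the Banach spaces in which the positive answer occurs.

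The closest positive results known to us concern finite *codimension*. Borwein and Lewis [5] proved that a nonempty quasi-relative interior commutes with continuous linear maps of finite rank. Ng and Song [13] obtained a separation theorem for finite intersections of closed half-spaces. The image set of a linear problem with finitely many variables has finite *dimension*, so these results do not apply to it. For an individual system of strict inequalities in finitely many unknowns, solvability is described by evenly convex hulls (see [9] and also [12]). Our question concerns all the systems induced by one cone, and we have not found it in the literature.

The paper is organized as follows. The rest of this section collects notation and known facts. Section 2 introduces the Gordan index and relates it to (1), scalarization and duality. Section 3 treats generating cones. In Section 4 we construct cones of every index, and in Section 5 we establish the connection with separable quotients. The last section lists some remaining questions.

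Throughout, $V$ is a real Banach space with dual $V^*$. The *quasi interior* of a convex set $C\subseteq V$ is

$$\operatorname{qi}C=\{x\in C:\operatorname{cl}\operatorname{cone}(C-x)=V\}.$$

The other points of $C$ are its *support points*, that is, the points at which some $f\in V^*\setminus\{0\}$ attains its minimum over $C$. A *polytope* is the convex hull of a nonempty finite set. A *polyhedron* is the sum of a polytope and a finitely generated convex cone, so all our polyhedra are finite-dimensional.

We call a convex cone $K\subseteq V$ *admissible* if it is closed, $K\ne V$ and $\operatorname{qi}K\neq\emptyset$. It is *generating* if $K-K=V$ and *pointed* if $K\cap(-K)=\{0\}$. Its dual cone is $K^*=\{f\in V^*:f\ge0\text{ on }K\}$. An element $\bar x\in U$ is *quasi-minimal* in $U$ if $(\bar x-\operatorname{qi}K)\cap U=\emptyset$.

**Remark 1** Let $K$ be admissible. The following facts are standard.

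(a) One has $\operatorname{qi}K=\{x\in V:f(x)>0\ \forall f\in K^*\setminus\{0\}\}$. The set $K^*\setminus\{0\}$ is nonempty and convex, $0\notin\operatorname{qi}K$, $\operatorname{qi}K+K=\operatorname{qi}K$, and $K-K$ is dense. If $\operatorname{int}K\neq\emptyset$, then $\operatorname{int}K=\operatorname{qi}K$.

(b) For $x\in K$, the cone $K+\mathbb Rx$ consists of those $h$ for which $x+\varepsilon h\in K$ for all small $\varepsilon>0$. We write
$$N_x=\{f\in K^*:f(x)=0\},\qquad T_x=\operatorname{cl}(K+\mathbb Rx).$$
Then $T_x^*=N_x$, and $x$ is a support point if and only if $N_x\ne\{0\}$. In that case $T_x$ is admissible.

(c) The inclusion "$\subseteq$" in (1) holds for every convex $U$ [10, Proposition 5].

We use the following classical results.

**Theorem 1**

(a) (Bishop–Phelps [3]) *The support points of a closed convex subset of $V$ are dense in its boundary.*

(b) (Ekeland [7]) *Let $C\subseteq V$ be closed, let $f\in V^*$ and $x_0\in C$ satisfy $f(x_0)\le\inf_Cf+1$, and let $\delta>0$. Then there is $x\in C$ with $\delta\|x-x_0\|\le1$ which minimizes $f+\delta\|\cdot-x\|$ over $C$.*

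(c) (Attouch–Brezis [2]) *Let $C_1,C_2$ be closed convex sets with $C_1-C_2=V$. If $h\in V^*$ attains its minimum over $C_1\cap C_2$ at $x$, then $h=h_1+h_2$, where $h_i\in V^*$ attains its minimum over $C_i$ at $x$.*

(d) (Krein–Šmulian, see [1]) *If $K$ is a closed generating convex cone, there is $c>0$ such that each $v\in V$ is a difference of two elements of $K$ of norm at most $c\|v\|$.*

(e) (Saxon–Wilansky [18]) *A Banach space has an infinite-dimensional separable quotient if and only if it has a dense linear subspace which is not barrelled.*

**Lemma 2** *Let $E\subseteq V$ be a finite-dimensional subspace and $M\subseteq V^*$ a nonempty convex set disjoint from the annihilator $E^\perp$. Then there is $y\in E$ such that $f(y)\ge0$ for all $f\in M$, with strict inequality for at least one $f$.*

**Proof.** The restrictions to $E$ of the elements of $M$ form a convex subset of $E^*$ not containing $0$. Separate it properly from $0$ [17, Theorem 11.3]. ■

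The next statement is a special case of a result of Phelps [16].

**Lemma 3** *The support points of an admissible cone $K$ form a meager subset of $K$.*

**Proof.** Fix $e\in\operatorname{qi}K$. The sets $B_n=\{f\in K^*:f(e)=1,\ \|f\|\le n\}$ are weak* compact, so the sets
$$S_n=\{y\in K:f(y)=0\text{ for some }f\in B_n\}$$
are closed. Their union is the set of support points. Each is nowhere dense in $K$, because $y+\varepsilon e\in\operatorname{qi}K$ for $y\in K$ and $\varepsilon>0$. ■

## 2 Quasi-minimal elements of polyhedra

In this section and the next one, $K$ is admissible. We first explain why we restrict attention to polyhedra.

**Proposition 4** *If $\operatorname{int}K=\emptyset$, then (1) fails for a compact convex set $U$ contained in a plane.*

**Proof.** Fix $e\in\operatorname{qi}K$. The closed sets $e/n+K$ contain no support point of $K$, so they are nowhere dense in $K$ by Theorem 1(a). Lemma 3 and Baire's theorem give $q\in\operatorname{qi}K$ such that $q-\varepsilon e\notin K$ for all $\varepsilon>0$. Put
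$$U=\{-tq+se:t^2\le s\le1\}.$$
If $tq-se\in\operatorname{qi}K$ with $t^2\le s$, then $t>0$, hence $s>0$, and $q-(s/t)e\in K$. This is impossible, so $0\notin U+\operatorname{qi}K$. On the other hand, each $f\in K^*\setminus\{0\}$ is negative at $-tq+t^2e$ for small $t>0$. Hence $0\in\operatorname{qi}(U+K)$. ■

**Definition 1** A subspace $E\subseteq V$ satisfies *Gordan's alternative* if
$$E\cap\operatorname{qi}K\ne\emptyset\qquad\text{or}\qquad E^\perp\cap K^*\ne\{0\}.$$
The *Gordan index* $g(K)$ is the supremum of the integers $n$ such that every subspace of dimension at most $n$ satisfies this alternative.

**Remark 2** The two possibilities exclude each other. Lemma 2 with $M=K^*\setminus\{0\}$ shows that $g(K)\ge1$. If $\operatorname{int}K\neq\emptyset$, the usual separation theorem gives $g(K)=\infty$. For the role of Gordan-type theorems in vector optimization, see [8].

For a linear map $L:\mathbb R^n\to V$, a matrix $A\in\mathbb R^{r\times n}$ and $b\in\mathbb R^r$, consider the problem

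$$(P)\qquad \operatorname*{QMin}_{Ax\ge b}\ Lx .$$

A feasible $\bar x$ is *quasi-efficient* if $L\bar x$ is quasi-minimal in the image of the feasible set. The Lagrange type dual of [10, Section 4.1] becomes

$$(D)\qquad \operatorname*{QMax}_{(f,\lambda,v)\in\mathcal B}\ v,$$

where

$$\mathcal B=\{(f,\lambda,v)\in(K^*\setminus\{0\})\times\mathbb R^r_+\times V:\ L^*f=A^{T}\lambda,\ f(v)\le\lambda^{T}b\}.$$

Its quasi-efficient solutions are defined analogously, with $-K$ in place of $K$. *Strong duality* means that for each quasi-efficient $\bar x$ there is a quasi-efficient solution of $(D)$ with $v=L\bar x$.

**Theorem 5** *For an integer $n\ge1$ the following statements are equivalent.*

(i) *$g(K)\ge n$.*

(ii) *Every quasi-minimal element of a polyhedron of dimension at most $n$ minimizes some $f\in K^*\setminus\{0\}$ over that polyhedron.*

(iii) *Strong duality holds for every problem $(P)$ with $n$ variables.*

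(iv) *Formula (1) holds for every polyhedron $U$ of dimension at most $n-1$.*

(v) *Formula (1) holds for every polytope $U$ of dimension at most $n-1$.*

**Proof.** We first show that (i) implies the following statement.

$(*)$ *If $P$ is a finitely generated convex cone of dimension at most $n$ and $P\cap\operatorname{qi}K=\emptyset$, then some $f\in K^*\setminus\{0\}$ is nonpositive on $P$.*

Write $P=\{z\in E:\xi_1(z)\le0,\dots,\xi_r(z)\le0\}$ with $\dim E\le n$ and $\xi_i\in E^*$. We use induction on $r$, for all such $E$ at once. The case $r=0$ is (i).

For $r\geq1$, let $P'$ be obtained by dropping the last inequality. If $P'$ misses $\operatorname{qi}K$, apply the induction hypothesis to $P'$. Otherwise take $q\in P'\cap\operatorname{qi}K$, so that $\xi_r(q)>0$. The cone $P''=P'\cap\ker\xi_r\subseteq P$ is given by $r-1$ inequalities in $\ker\xi_r$, so some $f\in K^*\setminus\{0\}$ is nonpositive on it. For each $z\in P$ there is $t\ge0$ with $z+tq\in P''$, and then $f(z)\le-tf(q)\le0$. This proves $(*)$.

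(i)⇒(ii). If $\bar x$ is quasi-minimal in $U$, apply $(*)$ to $\operatorname{cone}(\bar x-U)$.

(ii)⇒(iii). For feasible $x$ and $(f,\lambda,v)\in\mathcal B$ one has
$$f(v)\le\lambda^Tb\le\lambda^TAx=f(Lx). \tag{2}$$
By (ii), a quasi-efficient $\bar x$ minimizes $f\circ L$ for some $f\in K^*\setminus\{0\}$. Linear programming duality gives $\lambda$ with $(f,\lambda,L\bar x)\in\mathcal B$. By (2), no dual feasible value lies in $L\bar x+\operatorname{qi}K$, so this triple is quasi-efficient.

(iii)⇒(i). Let $\dim E\le n$ and $E\cap\operatorname{qi}K=\emptyset$. Take $L$ with range $E$, $A=0$ and $b=0$. Then $0$ is quasi-efficient, and a dual solution provides a nonzero element of $E^\perp\cap K^*$.

(i)⇒(iv). Let $z=u+k$ with $u\in U$ and $k\in K$, and suppose that $z\notin U+\operatorname{qi}K$. The cone $P=\mathbb R_+k+\operatorname{cone}(u-U)$ is finitely generated and has dimension at most $n$.

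Suppose that $tk+s(u-u')\in\operatorname{qi}K$ with $s,t\ge0$ and $u'\in U$. By Remark 1(a) we may increase $t$ so that $t>s$. Dividing by $t$ gives
$$z-\big(u+(s/t)(u'-u)\big)\in\operatorname{qi}K,$$
a contradiction. So $(*)$ applies, and yields $f\in K^*\setminus\{0\}$ with $f(k)=0$ and $f(u)=\min_Uf$. Thus $z$ is a support point of $U+K$. Together with Remark 1(c), this proves (1).

(iv)⇒(v) is clear.

(v)⇒(i). Suppose that $E$ has dimension at most $n$ and violates the alternative. Lemma 2 gives a nonzero $k\in E\cap K$. Write $E=\mathbb Rk\oplus E'$, and let $U=-U$ be a polytope spanning $E'$. Then $k\in U+K$ and $k\notin U+\operatorname{qi}K$. By (1), some $f\ne0$ attains its minimum over $U+K$ at $k$. Thus $f\in K^*$ and $0\le f(k)\le\min_Uf\le0$. Since $U=-U$, it follows that $f\in E^\perp$, a contradiction. ■

## 3 Generating cones

By Theorem 5, formula (1) holds for all segments exactly when $g(K)\ge2$. This already forces $K$ to coincide with each of its tangent cones at support points near some point of $K$.

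**Lemma 6** *If $g(K)\ge2$ and $x$ is a support point of $K$, then $K$ has nonempty interior relative to $T_x$.*

**Proof.** Let $y\in\operatorname{qi}T_x$, so that $f(y)>0$ for all $f\in N_x\setminus\{0\}$. No nonzero element of $K^*$ vanishes at both $x$ and $y$. Hence $\alpha x+\beta y\in\operatorname{qi}K$ for some $\alpha,\beta\in\mathbb R$. Applying an element of $N_x\setminus\{0\}$ shows that $\beta>0$, so $y+mx\in K$ for some $m\in\mathbb N$.

Thus the closed sets $K-mx\subseteq T_x$ cover $\operatorname{qi}T_x$. By Lemma 3 applied to $T_x$ and Baire's theorem, one of them has nonempty interior relative to $T_x$. The conclusion follows because $T_x+mx=T_x$. ■

**Lemma 7** *If $K$ is generating and $v\notin K$, then $x-v\in K$ for some support point $x$ of $K$.*

**Proof.** Choose $f\in K^*$ with $f(v)=-3$. The closed convex set $C=K\cap(v+K)$ is nonempty, and $f\geq 0$ on it. Take $x_0\in C$ with $f(x_0)\le\inf_Cf+1$, and then $\delta>0$ with $\delta\|x_0-v\|\le1$.

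Let $x$ be given by Theorem 1(b), so that $\delta\|x-v\|\le2$. By the subdifferential sum rule for a continuous convex function and an indicator function, some $h\in V^*$ with $\|h-f\|\le\delta$ attains its minimum over $C$ at $x$. We have
$$h(x-v)\ge f(x)-f(v)-\delta\|x-v\|\ge1 .$$
Theorem 1(c) gives $h=h_1+h_2$ with $h_1\in N_x$ and $h_2\in N_{x-v}$. Then $h_1(x-v)=h(x-v)>0$, so $N_x\ne\{0\}$. ■

**Theorem 8** *If $K$ is generating and $\operatorname{int}K=\emptyset$, then $g(K)=1$.*

**Proof.** Suppose that $g(K)\ge2$.

Assume first that $V$ is separable. Let $(k_n)$ be dense in $K$ and put
$$e=\sum_n \frac{2^{-n}}{1+\|k_n\|}\,k_n .$$
Let $x$ be a support point of $K$. By Lemma 6, some $k_n$ is interior to $K$ relative to $T_x$. Since $k_n-\varepsilon x\in T_x$, we get $k_n-\varepsilon x\in K$ for small $\varepsilon>0$. Consequently $me-x\in K$ for some $m\in\mathbb N$. Lemma 7 now gives
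$$V=K\cup\bigcup_{m\in\mathbb N}(me-K).$$
By Baire's theorem $\operatorname{int}K\ne\emptyset$, a contradiction.

In the general case, fix $q\in\operatorname{qi}K$ and points $u_n\notin K$ converging to $q$. By a countable iteration, choose a countable $\mathbb Q$-linear subspace $Z_0$ containing $q$ and all $u_n$, such that for each $z\in Z_0$ it also contains

- two elements of $K$ decomposing $z$ as in Theorem 1(d);
- a sequence in $K$ whose distances from $z$ tend to $\operatorname{dist}(z,K)$.

Let $Z=\operatorname{cl}Z_0$ and $K_Z=K\cap Z$. Every element of $Z$ is the sum of an absolutely convergent series with terms in $Z_0$. Summing their decompositions gives $K_Z-K_Z=Z$. By continuity, $\operatorname{dist}(z,K_Z)=\operatorname{dist}(z,K)$ for all $z\in Z$.

If $f\in Z^*$ is nonnegative on $K_Z$, then $-f\le\|f\|\operatorname{dist}(\cdot,K)$ on $Z$. The right-hand side is continuous and sublinear on $V$, so the Hahn–Banach theorem extends $f$ to an element of $K^*$. Conversely, a nonzero element of $K^*$ is positive at $q\in Z$. Hence restriction maps $K^*\setminus\{0\}$ onto $K_Z^*\setminus\{0\}$.

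It follows that $K_Z$ is admissible in $Z$, that its quasi interior there is $Z\cap\operatorname{qi}K$, and that $g(K_Z)\ge g(K)\ge2$. By the separable case, $K_Z$ has nonempty interior in $Z$. By Remark 1(a) this interior contains $q$, contradicting the choice of $(u_n)$. ■

**Corollary 9** *Let $K$ be an admissible generating cone with empty interior. Then (1) fails for some segment, and strong duality fails for some problem $(P)$ with two variables.*

**Remark 3** This covers the positive cones of $c_0$, $\ell^p$ and $L^p[0,1]$ for $1\le p<\infty$. No lattice structure is needed, so it also covers the cone of positive operators in the self-adjoint part of a Schatten class on $\ell^2$.

## 4 Cones with prescribed Gordan index

### 4.1 Cones of infinite index

We begin with a sufficient condition for Gordan's alternative. Its proof is one step of facial reduction [6]. The use of feasible directions at a relative interior point of $E\cap K$ follows Pataki [15].

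**Lemma 10** *Let $K$ be admissible, $E$ a finite-dimensional subspace with $E^\perp\cap K^*=\{0\}$, and $x\in\operatorname{ri}(E\cap K)$. If $K+\mathbb Rx$ is closed, then $x\in\operatorname{qi}K$.*

**Proof.** Otherwise Lemma 2 applies to $M=N_x\setminus\{0\}$. It gives $y\in E\cap T_x$ and $f\in N_x$ with $f(y)>0$. Since $T_x=K+\mathbb Rx$, we have $y+tx\in E\cap K$ for some $t$. But $f$ is nonnegative on $E\cap K$ and vanishes at a relative interior point, so it vanishes on all of $E\cap K$. This contradicts $f(y+tx)>0$. ■

Let $Y$ be an infinite-dimensional separable Banach space. By Markushevich's theorem (see [11]) there is a biorthogonal system $(w_i,w_i^*)_{i\ge1}$ such that the $w_i$ span a dense subspace and the $w_i^*$ separate points. Rescale it so that $\|w_i\|\to0$, and put
$$\sigma(y)=\sum_i|w_i^*(y)|,\qquad Y_0=\{y\in Y:\sigma(y)<\infty\}.$$
The function $\sigma$ is lower semicontinuous on $Y$ and is a norm on the dense subspace $Y_0$. Each $y\in Y_0$ equals $\sum_iw_i^*(y)w_i$. The set $\{\sigma\le1\}$ is closed and totally bounded, hence compact, and therefore $Y_0\ne Y$.

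Let $m\ge0$ and let $(d_j)_{j\ge1}$ be a null sequence in $\mathbb R^m$. In $V=\mathbb R\times\mathbb R^m\times Y$ define
$$\Delta_j(s,a,y)=s+\langle a,d_j\rangle-\frac{\sigma(y)}j,\qquad K=\{x\in V:\Delta_j(x)\ge0\ \ \forall j\ge1\}. \tag{3}$$

**Proposition 11** *The cone (3) is admissible and locally compact, and it has empty interior. The functional $(s,a,y)\mapsto s$ belongs to $K^*$. If $x=(s,a,y)$ is a support point of $K$ with $s>0$, then $K+\mathbb Rx$ is closed.*

**Proof.** The set $K$ is a closed convex cone. It lies in the proper dense subspace $V_0=\mathbb R\times\mathbb R^m\times Y_0$, so its interior is empty. The inequality $\Delta_1\geq0$ shows that its closed bounded subsets are compact.

For $x=(s,a,y)\in K$ one has $\Delta_j(x)\to s$, so $s\ge0$. Suppose that $s>0$. Then the set $J(x)=\{j:\Delta_j(x)=0\}$ is finite, and the other values $\Delta_j(x)$ are bounded away from zero. For $h\in V_0$ we have $\Delta_j(x+\varepsilon h)\to\Delta_j(x)$ uniformly in $j$ as $\varepsilon\to0$. Therefore
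$$\Delta_j(x+\varepsilon h)\ge0\quad\text{for all }j\notin J(x),\text{ once }\varepsilon>0\text{ is small enough}. \tag{4}$$
In particular, if $s>0$ and $J(x)=\emptyset$, then $K+\mathbb Rx\supseteq V_0$ and $x\in\operatorname{qi}K$. This applies to $(1,0,0)$, so $K$ is admissible.

Now let $x$ be a support point with $s>0$. Then $J(x)\ne\emptyset$. We claim that $I=\{i:w_i^*(y)\ne0\}$ is finite, and may assume that $y\ne0$.

Take $f\in N_x\setminus\{0\}$ and put $\varphi=f(0,0,\cdot)\in Y^*$. All the values $\Delta_j(s,a,0)$ are positive, so $(s,a,0)\in\operatorname{qi}K$ and $\varphi(y)=-f(s,a,0)<0$. Hence $\varphi\neq0$. Since $\varphi(w_i)\to0$, the number $c=\max_i|\varphi(w_i)|$ is positive and is attained at only finitely many indices.

The points $(s,a,\pm\sigma(y)w_i)$ belong to $K$, so $\varphi(y)\le-c\,\sigma(y)$. As $\varphi(y)=\sum_iw_i^*(y)\varphi(w_i)$, this gives
$$\sum_i|w_i^*(y)|\,\big(c-|\varphi(w_i)|\big)\le0 .$$
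Thus $|\varphi(w_i)|=c$ for every $i\in I$, which proves the claim.

Define the lower semicontinuous function
$$\sigma'(y')=\sum_{i\in I}\operatorname{sgn}(w_i^*(y))\,w_i^*(y')+\sum_{i\notin I}|w_i^*(y')| .$$
It is finite exactly on $Y_0$. Because $I$ is finite, for each $y'\in Y$ we have $\sigma(y+\varepsilon y')=\sigma(y)+\varepsilon\sigma'(y')$ for all small $\varepsilon>0$. Using (4) and $J(x)\ne\emptyset$, we obtain
$$K+\mathbb Rx=\Big\{(s',a',y'):\ \frac{\sigma'(y')}{j}\le s'+\langle a',d_j\rangle\ \ \forall j\in J(x)\Big\},$$
and this set is closed. ■

**Theorem 12** *The cone $K=\{(s,y)\in\mathbb R\times Y:\sigma(y)\le s\}$ is admissible and pointed, has empty interior, and satisfies $g(K)=\infty$.*

**Proof.** This is the cone (3) with $m=0$. Its nonzero elements have $s>0$, so it is pointed. Let $E$ be finite-dimensional with $E^\perp\cap K^*=\{0\}$. By Lemma 2, $E\cap K\neq\{0\}$, so any $x\in\operatorname{ri}(E\cap K)$ has $s>0$. If $x$ were a support point, Proposition 11 and Lemma 10 would give a contradiction. Hence $x\in E\cap\operatorname{qi}K$. ■

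**Example 1** For $1\le q<p<\infty$, the cone
$$C_q=\{(s,y)\in\mathbb R\times\ell^p:\|y\|_q\le s\}$$
is admissible and has empty interior.

If $q=1$, then $g(C_q)=\infty$. Indeed, the computation of the index above only requires $(w_i)$ to be weakly null, so it applies to the unit vectors $e_i$ of $\ell^p$. The support points of the $\ell^1$ ball in $\ell^2$ were already determined in [5, Example 2.20], and our construction is modelled on that example.

If $q>1$, then $g(C_q)=1$. At $x=(1,e_1)$ the cone $N_x$ is a ray, so $T_x$ is a half-space. By Lemma 6, $g(C_q)\ge2$ would force $C_q$ to have interior points.

### 4.2 Cones of finite index

A vector is *lexicographically positive* if it is nonzero and its first nonzero coordinate is positive.

**Lemma 13** *Let $\xi_1,\dots,\xi_k$ be real null sequences and $\eta$ a real sequence with a positive limit. Suppose that for each $j$ the vector $(\xi_1(j),\dots,\xi_k(j),\eta(j))$ is zero or lexicographically positive. Then $\eta+\sum_lt_l\xi_l\ge0$ for some $t_1,\dots,t_k\ge0$.*

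**Proof.** We use induction on $k$, the case $k=0$ being trivial. Let $J$ be the set of indices at which $\xi_1,\dots,\xi_{k-1}$ all vanish. On $J$ we have $\xi_k\ge0$. Only finitely many $j\in J$ satisfy $\eta(j)<0$, and at these $\xi_k(j)>0$. So $\eta'=\eta+t_k\xi_k$ is nonnegative on $J$ for large $t_k$. It has the same limit as $\eta$, and the induction hypothesis applies to $\xi_1,\dots,\xi_{k-1},\eta'$. ■

Fix $m\ge1$. Enumerate the lexicographically positive vectors of $\mathbb Q^m$ as $(r_j)_{j\geq1}$, and put $d_j=r_j/(j\|r_j\|)$.

**Theorem 14** *For this sequence $(d_j)$, the cone $K$ in (3) is pointed and $g(K)=m$.*

**Proof.** If $\pm(s,a,y)\in K$, then adding the two inequalities for $j=1$ gives $y=0$. Also $s=0$ by Proposition 11. Hence $\langle a,d_j\rangle=0$ for all $j$, so $a=0$. Thus $K$ is pointed.

*The inequality $g(K)\le m$.* Take $\bar y\in Y\setminus Y_0$ and consider the $(m+1)$-dimensional subspace
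$$E=\{(t,a,t\bar y):t\in\mathbb R,\ a\in\mathbb R^m\}.$$
Every point of $E\cap K$ has first coordinate zero, so $E\cap\operatorname{qi}K=\emptyset$.

Let $f\in E^\perp\cap K^*$. Then $f(s,a,y)=\alpha s+\varphi(y)$ with $\alpha+\varphi(\bar y)=0$. Given $y\in Y_0$, apply Lemma 13 to the $m$ coordinate sequences of $(d_j)$ and to $\eta(j)=1-\sigma(y)/j$. It gives $a$ with $(1,a,y)\in K$. Hence $\alpha+\varphi\ge0$ on the dense subspace $Y_0$. This forces $\varphi=0$ and then $\alpha=0$. So $E$ violates the alternative.

*The inequality $g(K)\ge m$.* Let $\dim E\le m$ and $E^\perp\cap K^*=\{0\}$. It suffices to find a point of $E\cap K$ with positive first coordinate. Indeed, every $x\in\operatorname{ri}(E\cap K)$ then has positive first coordinate, and Proposition 11 and Lemma 10 show that $x$ cannot be a support point.

For $i=1,\dots,m$, let $J_i$ be the infinite set of indices $j$ for which the first $i-1$ coordinates of $d_j$ vanish. Put
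$$K_i=\{x:\Delta_j(x)\ge0\ \ \forall j\in J_i\},\qquad L_i=\{(0,a,0):a_l=0\ \ \forall l\ge i\}.$$
The closed convex cone $K_i$ contains $K$ and the subspace $L_i$. Its elements satisfy $y\in Y_0$ and $s\ge0$. In particular it is admissible, and $K_i^*\subseteq K^*$. Lemma 2 with $M=K_i^*\setminus\{0\}$ gives
$$x_i=(s_i,a^i,y^i)\in E\cap K_i\quad\text{with}\quad -x_i\notin K_i .$$
In particular $x_i\notin L_i$. We claim that
$$i<m\ \text{ and }\ s_i=0\quad\Longrightarrow\quad x_i\in L_{i+1}\ \text{ and }\ a^i_i>0. \tag{5}$$

Under these assumptions, $\langle a^i,d_j\rangle\ge\sigma(y^i)/j\ge0$ for $j\in J_i$. By density of the rational vectors, $\langle a^i,d\rangle\ge0$ whenever the first $i-1$ coordinates of $d$ vanish and the $i$-th is nonnegative. Hence $a^i_i\ge0$ and $a^i_l=0$ for $l>i$. Choosing $d_j$ proportional to the last unit vector gives $y^i=0$. Finally $a_i^i\neq0$ because $x_i\notin L_i$. This proves (5).

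Suppose that all the $s_i$ vanish. By (5), for each $i$ the vectors $x_1,\dots,x_{i-1}$ lie in $L_i$, while $x_i$ does not. Thus $x_1,\dots,x_m$ are linearly independent and span $E$. The functional $(s,a,y)\mapsto s$ then belongs to $E^\perp\cap K^*$, a contradiction.

Let $k$ be the first index with $s_k>0$. Put $\xi_l(j)=\langle a^l,d_j\rangle$ for $l<k$ and $\eta(j)=\Delta_j(x_k)$. The $\xi_l$ are null sequences and $\eta(j)\to s_k$. There are two cases for an index $j$.

- If $j\in J_k$, then all $\xi_l(j)$ vanish by (5), and $\eta(j)\ge0$.
- If $j\notin J_k$, the first nonzero coordinate of $d_j$ is positive and has some index $l<k$. By (5), $\xi_1(j)=\dots=\xi_{l-1}(j)=0<\xi_l(j)$.

Lemma 13 therefore provides $t_l\geq0$ such that $x=x_k+\sum_{l<k}t_lx_l$ satisfies
$$\Delta_j(x)=\eta(j)+\sum_{l<k}t_l\xi_l(j)\ge0\quad\text{for all }j.$$
Thus $x\in E\cap K$, and its first coordinate is $s_k>0$. ■

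For each $m\ge0$, every infinite-dimensional separable Banach space is isomorphic to $\mathbb R\times\mathbb R^m\times Y$ for some $Y$ as above. Theorems 12 and 14 therefore give the following.

**Corollary 15** *For each $n\in\{1,2,\dots,\infty\}$, every infinite-dimensional separable Banach space contains a pointed, locally compact, admissible cone $K$ with $\operatorname{int}K=\emptyset$ and $g(K)=n$.*

**Remark 4** For such a cone with $n$ finite, strong duality holds for every problem $(P)$ with $n$ variables and fails for one with $n+1$ variables. Thus no fixed number of variables suffices to test a cone for strong duality.

## 5 Comparisons between Banach spaces

We now determine the spaces in which (1) can hold for polyhedra without interior points. The cones in this section are not required to be pointed.

**Theorem 16** *For a real Banach space $V$ the following statements are equivalent.*

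(i) *$V$ has an infinite-dimensional separable quotient.*

(ii) *For each $n\in\{1,2,\dots,\infty\}$, $V$ contains an admissible cone with empty interior and Gordan index $n$.*

(iii) *$V$ contains an admissible cone with empty interior for which (1) holds for all polyhedra.*

(iv) *$V$ contains an admissible cone with empty interior for which (1) holds for all segments.*

**Proof.** (i)⇒(ii). Let $\pi:V\to W$ be a quotient map onto an infinite-dimensional separable Banach space. Take $C\subseteq W$ from Corollary 15 with $g(C)=n$, and put $K=\pi^{-1}(C)$. Since $\pi$ is open, $\operatorname{int}K=\emptyset$.

Each element of $K^*$ vanishes on $\ker\pi$. Hence $K^*=\pi^*(C^*)$ and $\operatorname{qi}K=\pi^{-1}(\operatorname{qi}C)$. So $K$ is admissible, and a finite-dimensional subspace $E$ satisfies the alternative for $K$ exactly when $\pi(E)$ satisfies it for $C$. Every finite-dimensional subspace of $W$ is the image of a subspace of the same dimension. Thus $g(K)=n$.

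(ii)⇒(iii) follows from Theorem 5, and (iii)⇒(iv) is clear.

(iv)⇒(i). Let $K$ be such a cone. Theorem 5 gives $g(K)\ge2$, so by Theorem 8 the dense subspace $D=K-K$ differs from $V$. Equip it with the norm
$$\|v\|_K=\inf\{\|x\|+\|y\|:\ v=x-y,\ x,y\in K\}\ge\|v\| .$$
Since $K$ is closed, every series that converges absolutely in this norm converges in it, so $(D,\|\cdot\|_K)$ is complete.

If $(D,\|\cdot\|)$ were barrelled, the closed graph theorem would make the two norms equivalent. Then $D$ would be closed in $V$, which it is not. Theorem 1(e) now gives (i). ■

**Remark 5** By Theorem 16, asking whether every infinite-dimensional Banach space satisfies (iii) is equivalent to the separable quotient problem. According to the recent preprint [14], that problem is independent of ZFC, relative to the consistency of a measurable cardinal. Granting that result, the same is true of our question. None of our proofs uses [14].

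## 6 Conclusions and further challenges

For an admissible cone with empty interior, the hypothesis of Grad and Pop always fails for some planar convex set. For polyhedra its validity depends on the cone and is measured exactly by the Gordan index. Generating cones with empty interior have the smallest possible index. Without the generating property, every index occurs in every space with an infinite-dimensional separable quotient. In any other Banach space, all admissible cones with empty interior have index one.

Two questions remain open. Our cones in nonseparable spaces contain lines, and we do not know which nonseparable spaces contain a *pointed* admissible cone with empty interior and infinite index. Also, the proof of Theorem 8 uses Ekeland's principle in a normed space, and we do not know whether that theorem extends to Fréchet spaces.

## References

[1] C.D. Aliprantis, R. Tourky, *Cones and duality*, American Mathematical Society, Providence, 2007.

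[2] H. Attouch, H. Brezis, *Duality for the sum of convex functions in general Banach spaces*, Aspects of Mathematics and its Applications, North-Holland, Amsterdam, 125–133, 1986.

[3] E. Bishop, R.R. Phelps, *The support functionals of a convex set*, Proceedings of Symposia in Pure Mathematics 7, 27–35, 1963.

[4] J.M. Borwein, R. Goebel, *Notions of relative interior in Banach spaces*, Journal of Mathematical Sciences 115(4), 2542–2553, 2003.

[5] J.M. Borwein, A.S. Lewis, *Partially finite convex programming, Part I: Quasi relative interiors and duality theory*, Mathematical Programming 57(1), 15–48, 1992.

[6] J.M. Borwein, H. Wolkowicz, *Regularizing the abstract convex program*, Journal of Mathematical Analysis and Applications 83, 495–530, 1981.

[7] I. Ekeland, *On the variational principle*, Journal of Mathematical Analysis and Applications 47, 324–353, 1974.

[8] F. Flores-Bazán, F. Flores-Bazán, C. Vera, *Gordan-type alternative theorems and vector optimization revisited*, Recent Developments in Vector Optimization, Springer, Berlin, 29–59, 2012.

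[9] M.A. Goberna, V. Jornet, M.M.L. Rodríguez, *On linear systems containing strict inequalities*, Linear Algebra and its Applications 360, 151–171, 2003.

[10] S.-M. Grad, E.-L. Pop, *Vector duality for convex vector optimization problems with respect to quasi-minimality*, preprint, whose numbering we follow. Journal version: *Vector duality for convex vector optimization problems by means of the quasi-interior of the ordering cone*, Optimization 63(1), 21–37, 2014.

[11] P. Hájek, V. Montesinos Santalucía, J. Vanderwerff, V. Zizler, *Biorthogonal systems in Banach spaces*, Springer, New York, 2008.

[12] V. Klee, *Maximal separation theorems for convex sets*, Transactions of the American Mathematical Society 134, 133–147, 1968.

[13] K.F. Ng, W. Song, *Fenchel duality in infinite-dimensional setting and its applications*, Nonlinear Analysis 55, 845–858, 2003.

[14] OpenAI, *Relative independence of the separable quotient problem*, preprint, github.com/openai/math, 2026.

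[15] G. Pataki, *On the closedness of the linear image of a closed convex cone*, Mathematics of Operations Research 32(2), 395–412, 2007.

[16] R.R. Phelps, *Some topological properties of support points of convex sets*, Israel Journal of Mathematics 13, 327–336, 1972.

[17] R.T. Rockafellar, *Convex analysis*, Princeton University Press, Princeton, 1970.

[18] S.A. Saxon, A. Wilansky, *The equivalence of some Banach space problems*, Colloquium Mathematicum 37, 217–226, 1977.

[19] C. Zălinescu, *On three open problems related to quasi relative interior*, arXiv:1406.2533, 2014.
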